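# Sharp Feasibility Limits of Distributed Proximal Jacobian ADMM with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the quantized distributed Proximal Jacobian ADMM of Du et al. (2026) satisfies the coupling constraint of a resource allocation problem. The algorithm measures the constraint residual to within $O(\Delta)$, where $\Delta$ is the level of its floor quantizer. We show that it can nevertheless sustain a violation of order nearly $\sqrt\Delta$. For each solvable problem with finite-valued convex costs and fixed admissible parameters, the long-run root-mean-square violation is $o(\sqrt\Delta)$. The same holds for the last iterate if the minimizer is unique. No better rate is true. For any prescribed rate $o(\sqrt\Delta)$, we construct one problem, with three nodes and four variables, that exceeds it along a sequence of levels. This happens for every fixed admissible parameter choice, with the algorithm started at the exact primal-dual solution. For costs with $\nu$-Hölder subgradients, we also prove matching worst-case bounds of order $\Delta^{1+\nu}$ on the time-averaged Lagrangian gap and squared violation, provided the Hölder constant is large relative to $\rho\Delta^{1-\nu}$, where $\rho$ is the penalty parameter.

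## 1. Introduction

Resource allocation over networks arises in power dispatch, scheduling and distributed control. In such applications the coupling constraint is a physical balance, and the current iterate may be the allocation in use. Its feasibility then matters as much as its cost.

Du et al. (2026) proposed QDPJ-ADMM for this setting. It combines the Proximal Jacobian ADMM of Deng et al. (2017) with the quantized averaging protocol of Rikos et al. (2022). They bound the averaged Lagrangian gap and the averaged squared step by $O(1/K)+O(\Delta)$. Their Remark 1 leaves feasibility and distance to the solution open, and their conclusion asks about accuracy under stronger assumptions. Every fixed point of the algorithm violates the constraint by only $O(\Delta)$, so one might expect the iterates to do the same. We show that they need not.

**Existing Literature.** Four lines of work are related.

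- **Quantized consensus ADMM.** Zhu and Chen (2016) show that deterministically quantized ADMM for averaging settles or cycles, with $O(\Delta)$ error in the limit or the cycle mean. Zhu et al. (2015) and Han et al. (2026) treat more general objectives under consensus constraints.
- **Iterations with persistent errors.** Bravo et al. (2017), Dall'Anese et al. (2019) and Le et al. (2026) give upper bounds for inexact fixed-point and proximal iterations. For bounded iterates, estimates of this kind allow a residual of the order of the square root of the error. They do not show that a given rounding rule produces one.
- **Slow instances of exact ADMM.** Davis and Yin (2016) and Chen et al. (2026) use nearly parallel lines to create slowly damped rotations. Their instances are, respectively, infinite-dimensional and horizon-dependent. We borrow the small angle.
- **Self-sustained oscillations.** Rounding can cause large limit cycles in digital filters (Jackson, 1979), and an oscillator driven by a relay is a classical clock model (Andronov et al., 1966). We realize this mechanism with convex costs.

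To our knowledge, no lower bound beyond order $\Delta$ was known for the constraint violation of QDPJ-ADMM. The difficulty is that the errors cannot be chosen. They are determined by the iterates, and they must supply energy in the right phase forever.

**Main Contributions.** We consider finite-valued convex costs and the parameter range of Du et al.

1. Theorem 1 gives an explicit error floor without any bound on the multipliers. On each fixed problem it gives a long-run root-mean-square violation $o(\sqrt\Delta)$.
2. Theorem 2 shows that the resulting floor $\Delta^{1+\nu}$ for $\nu$-Hölder subgradients is attained when the Hölder constant is large relative to $\rho\Delta^{1-\nu}$. In particular, both $O(\Delta)$ terms of Du et al. are optimal over Lipschitz costs.
3. Theorem 3, our main result, shows that $o(\sqrt\Delta)$ cannot be improved, even on a problem chosen independently of $\Delta$ and of the parameters.

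## 2. Notation and Preliminaries

**Notation.** Norms are Euclidean, $\|z\|_H^2=z^\top Hz$, and floors act entrywise. For a real sequence $(a^k)$ we write
$$\overline{\mathrm{av}}\,a^k=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K a^k,\qquad \underline{\mathrm{av}}\,a^k=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K a^k .$$
Symbols introduced in an appendix are local to it.

**Graph Theory.** There are $N\ge2$ nodes, which communicate over a strongly connected digraph. By Lemma 1, the outer iterates do not depend on which digraph is used.

**Quantization.** In the averaging protocol (Du et al., 2026, Algorithm 2), node $i$ has an input $\phi_i\in\mathbb R^m$. It starts with mass $\chi_i=2\lfloor\phi_i/\Delta\rfloor$ and weight $\xi_i=2$. Exchanges preserve total mass and total weight, and keep all weights positive. Periodically the nodes compute $\underline r=\min_i\lfloor\chi_i/\xi_i\rfloor$ and $\overline r=\max_i\lceil\chi_i/\xi_i\rceil$ from a common snapshot. If $\|\overline r-\underline r\|_\infty\le1$, they stop and return $\Delta\underline r$.

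**Lemma 1.** *Whenever the protocol stops, it returns $\Delta\big\lfloor\frac1N\sum_i\lfloor\phi_i/\Delta\rfloor\big\rfloor$.*

*Proof.* In each coordinate, all ratios $\chi_i/\xi_i$ lie in $[\underline r,\underline r+1]$, and at least one is below $\underline r+1$. Their weighted mean $\frac1N\sum_i\lfloor\phi_i/\Delta\rfloor$ therefore lies in $[\underline r,\underline r+1)$. ∎

## 3. Problem Formulation and QDPJ-ADMM

### 3.1 Resource Allocation Optimization

The problem is
$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad Ax=\sum_{i=1}^N A_ix_i=b\in\mathbb R^m, \tag{1}$$
with $A\ne0$. Let $\sigma$ be the smallest nonzero singular value of $A$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$. For a saddle point $(x^*,\lambda^*)$, define
$$\mathrm{gap}(x)=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\ge0,\qquad \mu(t)=\max_{\|z\|\le t}\mathrm{gap}(x^*+z).$$

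### 3.2 QDPJ-ADMM

Put $H_i=P_i+\rho A_i^\top A_i$ and $H=\mathrm{diag}(H_i)$. By Lemma 1 and the optimality conditions of the local problems, the algorithm is
$$
\begin{aligned}
0&\in\partial f_i(x_i^{k+1})+A_i^\top(\hat\lambda^k+\rho\hat d^k)+H_i(x_i^{k+1}-x_i^k),\\
\hat d^{k}&=\Delta\Big\lfloor\frac1N\sum_{i=1}^N\Big\lfloor\frac{NA_ix_i^k-b}{\Delta}\Big\rfloor\Big\rfloor,\qquad
\hat\lambda^{k+1}=\hat\lambda^k+\gamma\rho\,\hat d^{k+1}.
\end{aligned}\tag{2}
$$
The true residual $d^k=Ax^k-b$ satisfies $\|\hat d^k-d^k\|\le\delta:=2\sqrt m\,\Delta$.

We use two conventions. First, the nodes share their initial multiplier and compute $\hat d^0$ from $x^0$. Second, the protocol inputs are $NA_ix_i-b$, whose mean is the residual. Du et al. print $N(A_ix_i-b)$. The two agree in all our examples, which have $b=0$.

A *tuning* $(\rho,\gamma,P_1,\dots,P_N)$ is *admissible* if it satisfies the condition of Du et al.:
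$$\rho>0,\qquad 0<\gamma<2,\qquad P_i\succ\rho\Big(\frac N{2-\gamma}-1\Big)\|A_i\|^2I. \tag{3}$$
Positive constants $c,C$ may change from line to line. They depend only on $\gamma$ and the matrices $A_i$ and $P_i/\rho$.

## 4. Accuracy Limits of QDPJ-ADMM

In this section we construct the hard instances and compare them with general upper bounds. We make two assumptions.

**Assumption 1.** The tuning is admissible, and every call of the averaging protocol is run until it stops.

**Assumption 2.** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and (1) has a solution.

Since the costs are finite-valued, Assumption 2 guarantees a saddle point. For $\nu\in[0,1]$, let $\mathcal F_\nu(M)$ be the class of finite convex functions whose subgradients $g,g'$ at distinct points $x,x'$ satisfy $\|g-g'\|\le M\|x-x'\|^\nu$. Thus $\nu=0$ describes Lipschitz costs, and $\nu=1$ describes Lipschitz gradients.

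### 4.1 Construction of the Hard Instances

Take $N=3$, $m=2$, $b=0$ and
$$A_1=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}3\\-4\end{pmatrix},\qquad A_3=\begin{pmatrix}-4\\3\end{pmatrix}. \tag{4}$$
The singular values of $A$ are $\sqrt3$ and $7$, so the coupling is well conditioned. For an offset $\beta$, write $x_1=(\beta+u,v)$, $x_2=\beta+y_2$ and $x_3=\beta+y_3$. The costs are
$$f_1=F(u,v)=\psi(u-\theta v)+F_0(u,v),\qquad f_2=\varphi(y_2),\qquad f_3=\varphi(y_3), \tag{5}$$
where $\psi,\varphi,F_0$ are even, convex and $C^1$. The point $u=v=y_2=y_3=0$, with $\lambda^*=0$, is a saddle point. We call the run of (2) from this point the *optimally started run*.

Node 1 stays near the line $u=\theta v$. Together with the multiplier, it forms an oscillator with frequency of order $\theta$ and damping of order $\theta^2$.

Nodes 2 and 3 move by less than one quantization cell. When both prices are positive, each uses slightly more of one resource and saves a larger amount of the other. The offset places the increase at a quantizer threshold and the saving inside a cell. The network therefore sees demand rise with price, although true demand falls. This feeds energy into every swing.

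### 4.2 Accuracy Analysis

We first state a lemma that makes this mechanism precise. We then give the upper bounds, followed by the lower bounds.

**Lemma 2.** *Fix an admissible tuning for (4). There are constants $c_*\in(0,1)$ and $C_*>0$, depending only on $\gamma$ and $P_i/\rho$, with the following property. Suppose that $0<\theta\le c_*$, that $9\beta/\Delta$ is an integer not divisible by $3$, and that*
$$\min\{\psi'(c_*\Delta),\varphi'(c_*\Delta)\}\ge \frac{C_*\rho\Delta}{\theta^2},\qquad \|\nabla F_0(z)\|\le\rho\theta\Delta\ \text{ for }\|z\|\le \frac{C_*\Delta}{\theta^2}. \tag{6}$$
*Then the optimally started run satisfies*
$$\underline{\mathrm{av}}\,\|d^k\|^2\ge\frac{c\Delta^2}{\theta^2},\qquad \underline{\mathrm{av}}\,\|x^k-x^{k-1}\|^2\ge\frac{c\Delta^2}{\theta^2},\qquad \underline{\mathrm{av}}\,\|x^k-x^*\|^2\ge\frac{c\Delta^2}{\theta^4}. \tag{7}$$

*Proof.* See Appendix A. ∎

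**Theorem 1 (upper bounds).** *Let Assumptions 1 and 2 hold, and put $V^k=\frac12\|x^k-x^*\|_H^2+\frac1{2\gamma\rho}\|\hat\lambda^k-\lambda^*\|^2$.*

*(i) For every initial point, $\Delta>0$ and $K\ge1$,*
$$\frac1K\sum_{k=1}^K\Big[\mathrm{gap}(x^k)+c\rho\big(\|d^k\|^2+\|x^k-x^{k-1}\|^2\big)\Big]\le\frac{V^0}K+\mu(\delta/\sigma)+C\rho\Delta^2. \tag{8}$$
*If every $f_i$ is in $\mathcal F_\nu(M)$, then $\mu(\delta/\sigma)\le CM\Delta^{1+\nu}$.*

*(ii) For a fixed problem and tuning, $\overline{\mathrm{av}}\,\|d^k\|^2=o(\Delta)$ as $\Delta\to0$, uniformly in the initial point.*

*(iii) If, in addition, the minimizer is unique, then $\limsup_k\|d^k\|^2=o(\Delta)$, again uniformly in the initial point.*

*Proof.* See Appendix B. ∎

**Theorem 2 (worst case over a class).** *Fix an admissible tuning for (4). Let $\nu\in[0,1]$ and $M\ge C\rho\Delta^{1-\nu}$, with $C$ sufficiently large.*

*(i) There are costs in $\mathcal F_\nu(M)$, with a unique saddle point, whose optimally started run satisfies*
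$$\min\big\{\underline{\mathrm{av}}\,\|d^k\|^2,\ \underline{\mathrm{av}}\,\|x^k-x^{k-1}\|^2\big\}\ge \frac{cM\Delta^{1+\nu}}\rho,\qquad \underline{\mathrm{av}}\,\|x^k-x^*\|^2\ge c\Big(\frac{M\Delta^\nu}\rho\Big)^2 .$$

*(ii) There are costs in $\mathcal F_\nu(M)$ and a fixed point of (2) whose gap is at least $cM\Delta^{1+\nu}$.*

*Proof.* See Appendix C. ∎

Thus the floor in (8) has the right order for each of the three quantities on its left side. However, the costs in Theorem 2 depend on $\Delta$. This still leaves room for an $O(\Delta)$ feasibility bound with a problem-dependent constant. The next theorem rules that out.

**Theorem 3 (one fixed problem).**

*(i) Let $\omega$ be any positive function with $\omega(\Delta)\to0$ as $\Delta\to0$. There are convex, $C^1$, $1$-Lipschitz costs for (4), with a unique saddle point, and levels $\Delta_j\to0$ that are powers of two, such that the following holds. For every admissible tuning and all sufficiently large $j$, the optimally started run at level $\Delta_j$ satisfies*
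$$\underline{\mathrm{av}}\,\|d^k\|^2\ge\omega(\Delta_j)\,\Delta_j,\qquad \underline{\mathrm{av}}\,\|x^k-x^*\|^2\ge\omega(\Delta_j).$$

*(ii) Let $0<\varepsilon\le\frac12$. There is a three-node problem, of dimension depending on $\varepsilon$, with convex, $C^1$, Lipschitz costs and a unique saddle point, such that the following holds. For every admissible tuning with $P_i=\tau_iI$, the run started at the saddle point satisfies*
$$\underline{\mathrm{av}}\,\|d^k\|^2\ge\Delta^{1+\varepsilon}$$
*at all sufficiently small levels $\Delta=1/n$, where $n$ is an integer not divisible by $3$. These include all sufficiently small powers of two and of ten.*

*Proof.* See Appendix D. ∎

**Remark 1.** With a fixed tuning, guaranteeing a long-run violation $\epsilon$ over $\mathcal F_0(M)$ requires $\Delta=O(\epsilon^2)$. This is twice as many fractional bits as the measurement error suggests. Moreover, no bound on the distance to the solution that is uniform over this class vanishes with $\Delta$.

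**Remark 2.** The large violations belong to the iterates, and cancel in their running average $\bar x^K$. Indeed, Appendix B gives $V^K=O(K)$ after projection onto the range of $A$. The projected average of $\hat d^k$ therefore tends to zero, and $\limsup_K\|A\bar x^K-b\|\le\delta$.

## 5. Conclusion

For finite-valued convex costs and fixed admissible parameters, the optimal feasibility guarantee for QDPJ-ADMM on a fixed problem is $o(\sqrt\Delta)$ in long-run root mean square. The loss relative to the measurement accuracy occurs because entrywise rounding can reverse a node's apparent response to prices. Our examples use at least two resources and place some optimal inputs at quantizer thresholds. The sharp rates for a single resource, and for randomly placed thresholds, are not settled here.

## Appendix A. Proof of Lemma 2

We first analyze a scalar recursion, and then reduce (2) to it. Let $R(t)=\lfloor t+\frac12\rfloor$.

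### A.1 A scalar recursion

**Lemma 3.** *Fix $\gamma\in(0,2)$, and let $\kappa>0$ be sufficiently small in terms of $\gamma$. Consider real sequences with $\ell_0=0$, $\frac79\le|X_0|\le1$, $|\eta_k|\le1$ and*
$$p_k=\ell_k+q_k,\qquad X_{k+1}=X_k-\kappa(p_k+\eta_k),\qquad \ell_{k+1}=\ell_k+\gamma q_{k+1}, \tag{A.1}$$
$$R(X_k-\tfrac14)\le q_k\le R(X_k+\tfrac14). \tag{A.2}$$

*(a) Then $|X_k|\le C\kappa^{-1/2}$ and $|p_k|\le C/\kappa$. These bounds use the hypotheses only up to index $k$.*

*(b) Suppose also that, for all $k$,*
$$q_{k+1}\ge R(X_{k+1}+\tfrac1{12})\ \text{ if }p_k\ge20,\qquad q_{k+1}\le R(X_{k+1}-\tfrac1{12})\ \text{ if }p_k\le-20. \tag{A.3}$$
*Then $\underline{\mathrm{av}}\,X_k^2\ge c/\kappa$ and $\underline{\mathrm{av}}\,(X_{k+1}-X_k)^2\ge c$.*

*Here the constants depend only on $\gamma$.*

*Proof of (a).* Put $\alpha=\sqrt{\gamma\kappa}$, $Y_k=\sqrt{\kappa/\gamma}\,\ell_k$ and $Z_k=(X_k,Y_k)^\top$. Since $|q_k-X_k|\le\frac34$,
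$$\|Z_{k+1}-BZ_k\|\le C\sqrt\kappa,\qquad B=\begin{pmatrix}1-\kappa&-\alpha\\ \alpha(1-\kappa)&1-\alpha^2\end{pmatrix},\qquad \det B=1-\kappa .$$
The quadratic form
$$S(Z)=\alpha^{-1}\det[Z,BZ]=(1-\kappa)X^2+(1-\gamma)\sqrt{\kappa/\gamma}\,XY+Y^2$$
satisfies $S(BZ)=(1-\kappa)S(Z)$. For small $\kappa$ it lies between $\frac12\|Z\|^2$ and $2\|Z\|^2$. Hence
$$\sqrt{S(Z_{k+1})}\le(1-\kappa/2)\sqrt{S(Z_k)}+C\sqrt\kappa .$$
This gives $\|Z_k\|\le C\kappa^{-1/2}$, and (a) follows.

*Proof of (b).* Let $G(t)=\int_0^tR$. This function is even and nondecreasing in $|t|$. It equals $|t|-\frac12$ for $\frac12\le|t|\le\frac32$, and satisfies $\frac{t^2}2-\frac18\le G(t)\le\frac{t^2}2$ everywhere. Define the energy and the step by
$$E_k=G(X_k)+\tfrac12Y_k^2,\qquad w_k=X_{k+1}-X_k .$$
Note that $E_0\ge\frac5{18}$.

*Step 1: energy balance.* From (A.1),
$$E_{k+1}-E_k=\int_{X_k}^{X_{k+1}}\big(R(t)-q_{k+1}\big)\,dt+\kappa q_{k+1}\Big(\frac\gamma2q_{k+1}-q_k-\eta_k\Big). \tag{A.4}$$
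Suppose $E_k\ge\frac14$. Then $|X_k|,|q_k|,|q_{k+1}|\le C\sqrt{E_k}$ and $|w_k|\le C\sqrt{\kappa E_k}$. In absolute value, the last term of (A.4) is at most $C\kappa E_k$, and the integral is at most $|w_k|(|w_k|+\frac54)$. In particular,
$$E_{k+1}\ge(1-C\sqrt\kappa)E_k\ge E_k/2. \tag{A.5}$$

Put $\bar E=c_1/\kappa$, with $c_1$ so small that $\frac14\le E_k\le2\bar E$ implies $|w_k|\le\frac1{24}$. Let
$$\mathcal S=\bigcup_{n\in\mathbb Z}\big(n+\tfrac12-\tfrac1{24},\ n+\tfrac12\big).$$
Let $\Gamma_k$ be the length of the part of the segment between $X_k$ and $X_{k+1}$ that lies in $\mathcal S$ if $w_k<0$, and in $-\mathcal S$ otherwise. We claim that
$$E_{k+1}\ge E_k+\Gamma_k-C\kappa E_k\qquad\text{whenever }\tfrac14\le E_k\le2\bar E. \tag{A.6}$$
If $p_k\ge20$, then $w_k<0$, and (A.3) gives $q_{k+1}\ge R(t+\frac1{24})$ for $t\in[X_{k+1},X_k]$. The difference $R(t+\frac1{24})-R(t)$ is nonnegative and equals one on $\mathcal S$. So the integral in (A.4) is at least $\Gamma_k$. The case $p_k\le-20$ is symmetric. If $|p_k|<20$, then $|w_k|\le21\kappa$, so both the integral and $\Gamma_k$ are $O(\kappa)$. This proves (A.6).

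*Step 2: growth.* We prove the following claim. If $e=E_j\in[\frac5{18},\bar E]$, then there is $j'>j$ with
$$E_{j'}\ge e+\tfrac1{200},\qquad E_k\ge0.95e\quad\text{for } j\le k\le j'. \tag{A.7}$$

Let $T=\lceil C_1\kappa^{-1/2}\rceil$, with $C_1$ chosen below, and consider the window $j\le k\le j+2T$. Until the energy first exceeds $2e$, induction using (A.6) limits its total loss to $4CT\kappa e$. For small $\kappa$ this is at most $0.05e$. If the energy exceeds $2e$ in the window, (A.7) follows. We may therefore assume $0.95e\le E_k\le2e$ throughout the window.

Call an index $k$ *outer* if $G(X_k)>0.9e$, and *fast* if $Y_k^2\ge e/10$. Every index in the window is outer or fast.

- At an outer index, $G(X_k)>\frac14$. So $|X_k|>\frac34$, and also $|X_k|\ge\sqrt e$. By (A.2), $q_k$ has the sign of $X_k$, and $|q_k|\ge\max\{1,|X_k|-\frac34\}\ge\sqrt e/2$.
- At a fast index, $|\ell_k|\ge c\sqrt{e/\kappa}$. This dominates $|q_k|+|\eta_k|$ and $|\ell_{k+1}-\ell_k|$. Along consecutive fast indices, $X_k$ therefore moves in one direction by at least $c\sqrt{\kappa e}$ per step. Since $|X_k|\le C\sqrt e$, such a run has at most $C\kappa^{-1/2}$ indices.

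For large $C_1$ there is thus an outer index $j_1\le j+T$. Assume $X_{j_1}>0$, as the other case is symmetric.

Consider the stretch of the window, starting at $j_1$, on which $X_k$ stays positive. There $q_k\ge0$, so $\ell_k$ is nondecreasing, and the fast indices form at most two runs. Each outer index after $j_1$ raises $\ell_k$ by at least $\gamma\sqrt e/2$. Since $|\ell_k|\le C\sqrt{e/\kappa}$, there are at most $C\kappa^{-1/2}$ outer indices. So the whole stretch has at most $C\kappa^{-1/2}$ indices. For large $C_1$ there is therefore $j'\in(j_1,j_1+T]$ with $X_{j'}\le0$.

The downward steps between $j_1$ and $j'$ cover $[0,X_{j_1}]$. Hence
$$\sum_{k=j_1}^{j'-1}\Gamma_k\ge\tfrac1{24}\lfloor X_{j_1}+\tfrac12\rfloor\ge\tfrac1{48}\sqrt e .$$
Summing (A.6) and using $\kappa e\le c_1$ gives
$$E_{j'}\ge e+\tfrac1{48}\sqrt e-C\sqrt\kappa\,e\ge e+\big(\tfrac1{48}-C\sqrt{c_1}\big)\sqrt e .$$
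Neither $C_1$ nor $C$ depends on $c_1$. Choose $c_1$ so that the bracket is at least $\frac1{96}$. Since $\sqrt{5/18}/96>\frac1{200}$, this proves (A.7).

*Step 3: averages.* Repeated use of (A.7) takes the energy above $\bar E$. Whenever it falls back to $\bar E$ or below, it lands above $\bar E/2$, by (A.5). By (A.7) it then stays above $0.95\bar E/2$ until it exceeds $\bar E$ again. So $X_k^2+Y_k^2\ge2E_k\ge\frac23\bar E$ for all large $k$.

By (A.1) and part (a),
$$\ell_{k+1}X_{k+1}-\ell_kX_k=\gamma q_{k+1}X_{k+1}+\ell_kw_k=\gamma(X_{k+1}^2-Y_k^2)+O(\kappa^{-1/2}).$$
The left side telescopes, and the sequences are bounded. Therefore $\underline{\mathrm{av}}\,X_k^2$ and $\underline{\mathrm{av}}\,Y_k^2$ are both at least $\bar E/3-C\kappa^{-1/2}\ge\bar E/4$. Finally, $w_k=-\alpha Y_k+O(\sqrt\kappa)$ gives $\underline{\mathrm{av}}\,w_k^2\ge c$. ∎

### A.2 Reduction of the algorithm to Lemma 3

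Divide $x$ by $\Delta$, the multiplier by $\rho\Delta$, cost values by $\rho\Delta^2$, and $P_i$ by $\rho$. This reduces the problem to $\rho=\Delta=1$. Put $z=(u,v)^\top$, $a=u-\theta v$, $t=(\theta,1)^\top$, $e_1=(1,0)^\top$, and
$$U=\theta\,\frac{t^\top H_1z}{t^\top H_1t},\qquad \kappa=\frac{2\theta^2}{t^\top H_1t}.$$
Then $c\theta^2\le\kappa\le C\theta^2$. Since $z=vt+ae_1$, we have $u-U=a(1+O(\theta))$.

Choose $c_*\le\frac1{40}$ with $c_*H_2\le1$ and $c_*H_3\le1$. Take it small enough that, for $\theta\le c_*$, Lemma 3 applies and $|u-U|\le2|a|$. We prove by induction that
$$|a^k|,\ |y_2^k|,\ |y_3^k|\le c_*,\qquad \|z^k\|\le C_*\theta^{-2}. \tag{A.8}$$
This holds at index $0$. Assume it holds up to index $k$.

*The rounded residual.* Let $n=9\beta$, and let $3\zeta\in\{\frac13,\frac23\}$ be the fractional part of $-4n/3$. The first coordinate of the inner sum in (2) is
$$\lfloor n/3+3u\rfloor+\lfloor n+9y_2\rfloor+\lfloor-4n/3-12y_3\rfloor .$$
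By (A.8), the second term equals $n-\mathbf 1_{y_2<0}$. The third equals the integer $-4n/3-3\zeta$, because $12|y_3|<\frac13$. The sum is thus $\lfloor3u-3\zeta-\mathbf 1_{y_2<0}\rfloor$. The second coordinate is symmetric.

Put $X=U-\zeta-\frac23$. Let $s(y)=1$ for $y\ge0$ and $s(y)=-1$ otherwise. Using $\lfloor\lfloor r\rfloor/3\rfloor=\lfloor r/3\rfloor$, we get, at all indices up to $k$,
$$\hat d_1=R\big(X+u-U+\tfrac16s(y_2)\big),\qquad \hat d_2=R\big(X+u-U+\tfrac16s(y_3)\big). \tag{A.9}$$
Subscripts on $\hat d$ and $\hat\lambda$ denote coordinates. We have $|u-U|\le\frac1{12}$, $|\hat d_1-\hat d_2|\le1$ and $X_0\in\{-\frac79,-\frac89\}$.

*Node 1.* Let $\ell_j$ and $q_j$ be the means of the two entries of $\hat\lambda^j$ and $\hat d^j$, and let $p_j=\ell_j+q_j$. The update of node 1 is
$$\nabla F(z^{j+1})+H_1z^{j+1}=H_1z^j-2p_je_1. \tag{A.10}$$
Multiplication by $t^\top$ removes $\psi'$. This yields (A.1) with $\eta_j=t^\top\nabla F_0(z^{j+1})/(2\theta)$, and (6) gives $|\eta_j|\le1$ for $j<k$. Condition (A.2) follows from (A.9).

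*Nodes 2 and 3.* Let $D_j$ be the first entry of $\hat\lambda^j+\hat d^j$ minus the second. The updates are
$$
\begin{aligned}
\varphi'(y_2^{j+1})+H_2y_2^{j+1}&=H_2y_2^j+p_j-\tfrac72D_j,\\
\varphi'(y_3^{j+1})+H_3y_3^{j+1}&=H_3y_3^j+p_j+\tfrac72D_j .
\end{aligned}\tag{A.11}
$$
Each left side has the sign of its new variable, and $|H_iy_i^j|\le1$ for $j\le k$.

Suppose $j<k$ and $\hat\lambda_1^j-\hat\lambda_2^j\ge2$. Then $D_j\ge1$, so $s(y_2^{j+1})\le s(y_3^{j+1})$. By (A.9), $\hat d_1^{j+1}\le\hat d_2^{j+1}$, and the difference of the multipliers does not increase. The symmetric statement holds when this difference is at most $-2$. The difference starts at zero and changes by less than $2$ per step. Hence
$$|\hat\lambda_1^j-\hat\lambda_2^j|\le4,\qquad |D_j|\le5\qquad\text{for } j\le k.$$
Consequently, if $|p_j|\ge20$, both $y_2^{j+1}$ and $y_3^{j+1}$ have the sign of $p_j$. Together with (A.9), this gives (A.3) at all indices $j<k$.

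*Closing the induction.* Lemma 3(a) gives $|u^k|\le C/\theta$ and $|p_k|\le C\theta^{-2}$. Since $v=(u-a)/\theta$, also $\|z^k\|\le C\theta^{-2}$. So the right sides of (A.10) and (A.11) at $j=k$ have norm at most $C\theta^{-2}$.

Multiply (A.10) by $(z^{k+1})^\top$ and use $z^\top\nabla F(z)\ge0$. This bounds $\|z^{k+1}\|$, and then $\|\nabla F(z^{k+1})\|$, by $C\theta^{-2}$. By (A.11), the same bound holds for $|\varphi'(y_i^{k+1})|$. This constant $C$ does not depend on $C_*$, so we may choose $C_*>C+1$.

Then $z^{k+1}$ lies in the ball in (6), and
$$|\psi'(a^{k+1})|<C_*\theta^{-2},\qquad |\varphi'(y_i^{k+1})|<C_*\theta^{-2}.$$
The functions $\psi'$ and $\varphi'$ are odd and nondecreasing, so (6) gives (A.8) at index $k+1$.

Lemma 3(b) now applies. The three bounds in (7) follow, respectively, from
$$d_1^k=X_k+O(1),\qquad |X_{k+1}-X_k|\le C\theta\|z^{k+1}-z^k\|,\qquad \theta v^k=X_k+O(1).\qquad\blacksquare$$

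## Appendix B. Proof of Theorem 1

We use the energy function of Deng et al. (2017) and Du et al. (2026). The new step is to absorb the multiplier error into the slack of the subgradient inequality.

Scale to $\rho=1$. Project $\hat\lambda^k$, $\hat d^k$ and $\lambda^*$ onto the range of $A$. This leaves the primal iterates and the gap unchanged, and does not increase $V^0$. The error $e^k=\hat d^k-d^k$ still satisfies $\|e^k\|\le\delta$. Put
$$a^k=x^k-x^{k-1},\qquad s_k^2=\|a^k\|^2+\|d^k\|^2,\qquad g^{k+1}=-A^\top(\hat\lambda^k+\hat d^k)-Ha^{k+1}\in\partial f(x^{k+1}).$$
Condition (3) gives $H_i\succ\frac N{2-\gamma}A_i^\top A_i$, and hence $H\succ A^\top A/(2-\gamma)$. So, for some $c_0>0$,
$$Q(a,d):=\tfrac12\|a\|_H^2-\langle Aa,d\rangle+\big(1-\tfrac\gamma2\big)\|d\|^2\ge4c_0\big(\|a\|^2+\|d\|^2\big).$$

Define $B(g)=\sup_z\,[\langle g,z\rangle-f(x^*+z)+f(x^*)]$. This function is nonnegative and lower semicontinuous, and it vanishes exactly on $\partial f(x^*)$. For $g\in\partial f(x)$ the supremum is attained at $z=x-x^*$, so
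$$\langle g+A^\top\lambda^*,x-x^*\rangle=\mathrm{gap}(x)+B(g). \tag{B.1}$$
Restricting the supremum to $\|z\|\le t$ gives, for every $g$,
$$t\,\|g+A^\top\lambda^*\|\le B(g)+\mu(t). \tag{B.2}$$

Expand $V^{k+1}-V^k$, using (B.1) and $\hat d^k=d^{k+1}-Aa^{k+1}+e^k$. The result is
$$
\begin{aligned}
V^{k+1}-V^k={}&-\mathrm{gap}(x^{k+1})-B(g^{k+1})-Q(a^{k+1},d^{k+1})\\
&+\langle\gamma e^{k+1}-e^k,d^{k+1}\rangle+\tfrac\gamma2\|e^{k+1}\|^2+\langle\hat\lambda^k-\lambda^*,e^{k+1}\rangle .
\end{aligned}
$$
By Young's inequality,
$$V^{k+1}-V^k\le-\mathrm{gap}(x^{k+1})-B(g^{k+1})-3c_0s_{k+1}^2+\delta\|\hat\lambda^k-\lambda^*\|+C\delta^2. \tag{B.3}$$
The definition of $g^{k+1}$ also gives
$$\|g^{k+1}+A^\top\hat\lambda^k\|\le C(s_{k+1}+\delta). \tag{B.4}$$

*Part (i).* By (B.2) with $t=\delta/\sigma$, and by (B.4),
$$
\begin{aligned}
\delta\|\hat\lambda^k-\lambda^*\|&\le\frac\delta\sigma\Big(\|g^{k+1}+A^\top\lambda^*\|+\|g^{k+1}+A^\top\hat\lambda^k\|\Big)\\
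&\le B(g^{k+1})+\mu(\delta/\sigma)+c_0s_{k+1}^2+C\delta^2 .
\end{aligned}
$$
Substituting into (B.3) and summing proves (8). For costs in $\mathcal F_\nu(M)$, the inclusion $-A_i^\top\lambda^*\in\partial f_i(x_i^*)$ gives $\mathrm{gap}(x^*+z)\le M\sum_i\|z_i\|^{1+\nu}$. This yields the bound on $\mu$.

*Part (ii).* Let $\Lambda$ be the compact set of multipliers in the range of $A$. For $\lambda$ in this range, put $h(g,\lambda)=B(g)+\|g+A^\top\lambda\|$. By (B.2) with $t=1$,
$$\sigma\|\lambda-\lambda^*\|\le h(g,\lambda)+\mu(1).$$
So $h$ has compact sublevel sets. It vanishes only when $\lambda\in\Lambda$. For each $\epsilon>0$, it therefore has a positive lower bound on the set where $\mathrm{dist}(\lambda,\Lambda)\ge\epsilon$. Combining these facts gives a problem-dependent constant $L_\epsilon$ with
$$\mathrm{dist}(\lambda,\Lambda)\le\epsilon+L_\epsilon\, h(g,\lambda). \tag{B.5}$$

Let $\bar V^k$ be the minimum of $V^k$ over $\lambda^*\in\Lambda$. Apply (B.3) with the multiplier nearest to $\hat\lambda^k$, and write $\mathrm{gap}_k$ for the corresponding gap function. By (B.4) and (B.5), for all sufficiently small $\delta$,
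$$\bar V^{k+1}-\bar V^k\le-\mathcal D_k+2\epsilon\delta,\qquad \mathcal D_k=\mathrm{gap}_k(x^{k+1})+\tfrac12B(g^{k+1})+c_0s_{k+1}^2. \tag{B.6}$$
Thus $\overline{\mathrm{av}}\,s_k^2\le2\epsilon\delta/c_0$. Since $\epsilon$ is arbitrary, (ii) follows.

*Part (iii).* Fix $\epsilon>0$. We first show that there is $\tau>0$ such that, for all small $\delta$, the inequality $\bar V^k\ge\epsilon^2$ implies $\mathcal D_k\ge\tau$.

Otherwise there is a sequence of steps, possibly from different runs, with $\delta\to0$, $\mathcal D_k\to0$ and $\bar V^k\ge\epsilon^2$. By (B.4) and (B.5), $\mathrm{dist}(\hat\lambda^k,\Lambda)\to0$. Since $\Lambda$ is bounded and $d^{k+1}\to0$, we also have $\mathrm{gap}(x^{k+1})+\|Ax^{k+1}-b\|^2\to0$. This finite convex function has the unique minimizer $x^*$. Hence $x^{k+1}\to x^*$ and $x^k\to x^*$, which contradicts $\bar V^k\ge\epsilon^2$.

Now take $\delta\le\epsilon$ small enough that $2\epsilon\delta<\min\{\tau,\epsilon^2\}$. By (B.6), $\bar V^k\le2\epsilon^2$ for all large $k$. Summing (B.6) shows that every later window of $T=\lceil\epsilon/\delta\rceil$ steps contains an index $j$ with $c_0s_j^2\le4\epsilon\delta$.

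It remains to control the growth of $W^k=\frac12\|a^k\|_H^2+\frac\gamma2\|d^k\|^2$. Put $\tilde e=(1+\gamma)e^k-e^{k-1}$. Then
$$g^{k+1}-g^k=-A^\top(\gamma d^k+Aa^k+\tilde e)-H(a^{k+1}-a^k).$$
Monotonicity of $\partial f$ gives $\langle g^{k+1}-g^k,a^{k+1}\rangle\ge0$, which rearranges to
$$W^{k+1}-W^k\le-Q(a^{k+1}-a^k,\,Aa^{k+1})-\langle\tilde e,Aa^{k+1}\rangle\le C\delta^2 .$$
For all large $k$ we conclude that $W^k\le C\epsilon\delta+CT\delta^2\le C\epsilon\delta$. ∎

## Appendix C. Proof of Theorem 2

For $t_0>0$, put $r=Mt_0^\nu/4$. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(t)=r\min\{t/t_0,1\}$ for $t\ge0$. Then
$$|\psi'(t)-\psi'(t')|\le r\min\{2,|t-t'|/t_0\}\le\tfrac M2|t-t'|^\nu .$$
So $\psi$ and $(u,v)\mapsto\psi(u-\theta v)$ belong to $\mathcal F_\nu(M)$ for $0\le\theta\le1$. In (5), take $\varphi=\psi$ and $F_0=0$.

*Part (i).* Choose $t_0=c_*\Delta$, $\beta=\Delta/9$ and $\theta^2=C_*\rho\Delta/r$. The hypothesis on $M$ gives $\theta\le c_*$, and (6) holds. The stated bounds are then (7).

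The cost vanishes only if $y_2=y_3=0$ and $u=\theta v$. Feasibility then forces $u=v=0$, so the minimizer is unique. The multiplier is unique because $f$ is differentiable and $A$ has full row rank.

*Part (ii).* Choose $t_0=\Delta$ and $\beta=\theta=0$. Consider the point
$$u=\Delta/5,\qquad v=0,\qquad y_2=y_3=-\Delta/10,\qquad \hat\lambda=-\tfrac r{10}(1,1)^\top .$$
It satisfies $\nabla f+A^\top\hat\lambda=0$. Also $\hat d=0$, since $\lfloor0.6\rfloor+\lfloor-0.9\rfloor+\lfloor1.2\rfloor=0$. It is therefore a fixed point of (2), and its gap is $3r\Delta/100$. ∎

## Appendix D. Proof of Theorem 3

We add up oscillators at widely separated scales, as in the classical condensation of singularities. Take positive numbers with $\theta_0\le\frac12$ and $\theta_j\le\theta_{j-1}^6$.

For $j\ge1$, let $\psi_j$ be even, with $\psi_j(0)=0$. Let its derivative be zero on $[0,\theta_j^4/2]$, equal to $\theta_{j-1}^5$ on $[\theta_j^4,\infty)$, and affine in between. Define
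$$F(u,v)=\sum_{j\ge1}\psi_j(u-\theta_jv),\qquad \varphi=\sum_{j\ge1}\psi_j,\qquad \beta=\tfrac19. \tag{D.1}$$
The series of gradients converge uniformly. These costs are even, convex, $C^1$ and $1$-Lipschitz. We have $\varphi(y)>0$ for $y\ne0$. We also have $F(0,v)>0$ for $v\ne0$, because $\theta_j|v|>\theta_j^4$ for large $j$. As in Appendix C, the saddle point is unique.

Fix an admissible tuning. Suppose that $1/\Delta$ is an integer not divisible by $3$, and that
$$\theta_j^3\le\Delta\le\theta_j^2\theta_{j-1}^6. \tag{D.2}$$
For large $j$ we verify (6) with $\theta=\theta_j$, $\psi=\psi_j$ and $F_0=\sum_{i\ne j}\psi_i(u-\theta_iv)$.

- Since $c_*\Delta\ge\theta_j^4$, we have $\varphi'(c_*\Delta)\ge\psi_j'(c_*\Delta)=\theta_{j-1}^5\ge C_*\rho\,\theta_{j-1}^6\ge C_*\rho\Delta/\theta_j^2$.
- The ball in (6) has radius at most $C_*\theta_{j-1}^6\le\theta_{j-1}^4/3$. All terms with $i<j$ vanish on it.
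- The terms with $i>j$ have total gradient norm at most $3\theta_j^5\le\rho\theta_j^4\le\rho\theta_j\Delta$.

So (7) holds with $\theta=\theta_j$ for all large $j$ and all such $\Delta$. The costs (D.1) depend on neither $\Delta$ nor the tuning.

*Part (i).* Put $\theta_0=\frac12$ and $\Delta_j=\theta_j^2\theta_{j-1}^6$. Recursively choose $\theta_j\le\theta_{j-1}^6$ to be a power of two so small that $\omega(\Delta_j)\le\theta_{j-1}^{13}$. Then (D.2) holds, and (7) gives
$$\underline{\mathrm{av}}\,\|d^k\|^2\ge c\,\theta_{j-1}^6\Delta_j,\qquad \underline{\mathrm{av}}\,\|x^k-x^*\|^2\ge c\,\theta_{j-1}^{12}.$$
Both claims follow for large $j$.

*Part (ii).* Put $q=(2+2\varepsilon)/(2+\varepsilon)>1$ and $t_l=2^{-q^l}$ for $l\ge0$. Choose an integer $J$ with $q^J\ge6/\varepsilon$. Form the direct sum of $J$ copies of problem (D.1) on the same three nodes, where copy $i\in\{0,\dots,J-1\}$ uses $\theta_j=t_{i+jJ}$. The norms $\|A_i\|$ are unchanged. With scalar proximal matrices, (2) acts separately on each copy.

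The intervals $[t_l^{2+2\varepsilon},t_l^{2+\varepsilon}]$ cover all small positive numbers, because $t_{l+1}^{2+\varepsilon}=t_l^{2+2\varepsilon}$. Suppose $\Delta$ lies in the interval with $l=i+jJ$. In copy $i$ we have $\theta_{j-1}^6\ge\theta_j^\varepsilon$. Since also $2+2\varepsilon\le3$, condition (D.2) holds. That copy alone gives
$$\underline{\mathrm{av}}\,\|d^k\|^2\ge c\,\Delta^2/t_l^2\ge c\,\Delta^{1+\varepsilon/(1+\varepsilon)}\ge\Delta^{1+\varepsilon}$$
for all sufficiently small $\Delta$ of the stated form. ∎
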